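\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Olog}{\widetilde{\mathcal{O}}}

\title{A Short Analysis of Optimistic Exploration in Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns an unknown Constrained Markov Decision Process (CMDP) pays both for excess cost and for violated constraints. Efroni, Mannor and Pirotta (2020) showed that the optimistic algorithm \texttt{OptCMDP} keeps both of order $\sqrt K$ over $K$ episodes, even when good episodes may not compensate for bad ones. We give a one-page proof of their theorem that imports only the two concentration inequalities defining the algorithm. The proof counts the probability that a plausible model \emph{removes} from the observed transitions, so unobserved next states never enter the analysis. The lower-order term of the original bound then disappears. We also give short proofs for the three other algorithms of that paper. Our bounds contain a factor $\sqrt A$, where $A$ is the number of actions. The printed statements omit this factor and are false without it.
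\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A controller often has to keep several quantities, such as energy use or risk, below prescribed levels while it minimizes a cost. Constrained MDPs~\cite{altman} model this situation. When the system is unknown, the controller must try policies whose feasibility it cannot yet verify, and one asks how much cost and violation this exploration adds. For tabular finite-horizon problems, Efroni, Mannor and Pirotta~\cite{emp} answered the question with four optimistic algorithms.

\paragraph{Objective and Contributions.}
Our aim is a simpler proof of their main result, the regret bound for \texttt{OptCMDP} \cite[Thm.~3]{emp}, with the algorithm, its constants and its assumptions unchanged. Suppose there are $S$ states, $A$ actions, $H$ steps per episode and $K$ episodes, and that no transition has more than $\N$ possible outcomes. Throughout, we write
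\[
R:=\sqrt{SA\N H^4K}.
\]
\begin{description}
\item[\texttt{OptCMDP}.] The original proof converts empirical variances into true ones~\cite{jin}, compares each visit count with its expectation~\cite{dann}, and quotes two summation lemmas, one for each part of the confidence width~\cite{dann,zanette}. We use none of these results. A one-line estimate (Lemma~\ref{lem:mass}) reduces the width to a single term, and one scalar supermartingale sums it. The whole proof is Appendix~\ref{app:main}.
\item[\texttt{OptCMDP-bonus}.] Three lemmas and two nested self-bounding arguments \cite[Lems.~31--33]{emp} are replaced by one linear recursion.
\item[\texttt{OptDual-CMDP} and \texttt{OptPrimalDual-CMDP}.] One lemma serves both algorithms. A mixture with the strictly feasible policy replaces strong duality and the subdifferential calculus of \cite[App.~G]{emp}.
\end{description}

\begin{table}[h]
\centering\small
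\begin{tabular}{|l||c|c|}
\hline
Algorithm & Additive term stated in \cite{emp} & Additive term proved here\\ \hline\hline
\texttt{OptCMDP} & $(\sqrt{\N}+H)H^2SA$ & none\\ \hline
\texttt{OptCMDP-bonus} & $S^2AH^4(\N H+S)$ & $\N S^2AH^4$\\ \hline
\texttt{OptDual-CMDP} & $(\sqrt{\N}+H)H^2SA$ & none\\ \hline
\texttt{OptPrimalDual-CMDP} & $(\sqrt{\N}+H)H^2SA$ & $S^2AH^2$\\ \hline
\end{tabular}
\caption{The part of the cost regret that does not grow with $K$, up to logarithms. The $\sqrt K$ terms are those of~\cite{emp} with the factor $\sqrt A$ restored.}
\end{table}

The statements of~\cite{emp} need some corrections. Their leading term is printed as $\sqrt{S\N H^4K}$, which no algorithm attains uniformly in $A$. The correct reading is $R$, as in the later work~\cite{muller23}, and for fixed $A$ the two agree. This is the only correction to the first three theorems. The fourth needs two more: an additive term with $S^2$, and a larger range for the Lagrange multipliers. Appendix~\ref{app:counter} shows that each of the three printed features leads to a false statement.

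\subsection{Related Work}

The algorithms and the optimism argument are those of~\cite{emp}, who build on \cite{jaksch,agrawal}. The outline of our proof is standard: optimism, the simulation lemma~\cite{kearns}, and a count of visits. The shortest versions we know are those of Neu and Pike-Burke~\cite{neu} and the survey~\cite{belomestny}, both without constraints, and that of Brantley et al.~\cite{brantley}, who bound the signed regrets of a different constrained algorithm with $S$ in place of $\N$.

The closest analysis for the confidence sets of \texttt{OptCMDP} is by M\"uller et al.~\cite{muller23}. They bound the estimation error by $\Olog(R+S^2AH^3)$. This is also what the calculation in \cite[Lem.~29]{emp} yields, since a factor $S$ is lost in its last line. We know of no earlier proof that reaches the additive term stated in \cite[Thm.~3]{emp}.

Fruit et al.~\cite{fruit} apply Cauchy--Schwarz on the empirical support to the square-root part of the Bernstein width, as we do. They sum the other part over all states, which gives a term in $S^2A$. Bourel et al.~\cite{bourel} deal with unobserved states by changing the planner. The mass missing from the lower confidence limits also plays a role in \cite{cohen,zhang}. Lemma~\ref{lem:mass} uses this one-sided view, through a textbook formula for total variation, to treat both parts of the width at once.

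Our remaining tools are borrowed. The supermartingale comparison is classical~\cite{freedman} and is common in regret analysis, for example in~\cite{cohen}. The recursion with factor $1+1/H$ is due to Azar et al.~\cite{azar}. Mixing with a Slater point is the classical exact-penalty argument~\cite{zangwill}, and such mixtures are used for CMDPs in~\cite{liu}. The gradient and mirror-descent steps of Appendix~\ref{app:dual} follow \cite{emp,cai}.

Other work changes the algorithm to obtain different guarantees. Examples are variance-aware safe exploration~\cite{yu} and Lagrangian methods without cancellation of errors \cite{muller23,muller24,stradi}. We do not address those results.

\section{Preliminaries}

\subsection{Finite-Horizon Constrained MDPs}

A \emph{triple} $x=(h,s,a)$ consists of a step $h\in[H]$, a state and an action. A visit to $x$ produces a next state with law $p(\cdot|x)$, a cost with mean $c(x)$, and $I\ge1$ constraint costs with means $d_1(x),\dots,d_I(x)$. All observed costs lie in $[0,1]$, and each $p(\cdot|x)$ has at most $\N$ nonzero entries. The letter $\ell$ stands for any of $c,d_1,\dots,d_I$.

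Policies are Markov, randomized and may depend on the step. Episodes start at $s_1$, and we write $x_h=(h,s_h,a_h)$. For a function $f$ on triples and a kernel $p'$, let
\[
V^\pi(f,p')=\E^\pi_{p'}\sum_{h=1}^Hf(x_h)=\sum_x q^\pi(x;p')f(x).
\]
The occupancy measure $q^\pi$ has total mass $H$. We write $V_h^\pi(s;f,p')$ for the value from state $s$ at step $h$, and we omit the kernel when it is $p$. A convex combination $q$ of occupancy measures is again one: by induction on $h$, it belongs to the policy $\pi_h(a|s)\propto q(h,s,a)$.

Given thresholds $\alpha_i\in[0,H]$, a policy is \emph{feasible} if $V^\pi(d_i)\le\alpha_i$ for all $i$.

\begin{assumption}[Feasibility]
Some policy is feasible. We denote by $\pi^\star$ a feasible policy of least cost, and put $V^\star=V^{\pi^\star}(c)$.
\end{assumption}

\subsection{The Learning Problem}

The agent knows neither $p$, nor the mean costs, nor $\N$. In episode $k$ it plays a policy $\pi_k$ determined by the history $\mathcal F_{k-1}$. Its regrets after $K'$ episodes are
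\[
\Reg_+(K';c)=\sum_{k\le K'}\big[V^{\pi_k}(c)-V^\star\big]_+,\qquad
\Reg_+(K';d)=\max_i\sum_{k\le K'}\big[V^{\pi_k}(d_i)-\alpha_i\big]_+ .
\]
Dropping the positive parts gives the signed regrets $\Reg(K';c)$ and $\Reg(K';d)$.

\subsection{Notations and Definitions}

Let $U=(U_1,\dots,U_{H+1})$ be functions of the state, always with $U_{H+1}=0$. For $x=(h,s,a)$, put $(p'U)(x)=\sum_y p'(y|x)U_{h+1}(y)$. Since $\E^\pi(pU)(x_h)=\E^\pi U_{h+1}(s_{h+1})$, telescoping gives
\begin{equation}\label{eq:tel}
V^\pi(f)-U_1(s_1)=\E^\pi\sum_{h=1}^H\big[(f+pU)(x_h)-U_h(s_h)\big].
\end{equation}
For probability vectors $\mu,\nu$ and any function $g$ we have
\[
\TV(\mu,\nu):=\tfrac12\|\mu-\nu\|_1=\sum_y[\mu(y)-\nu(y)]_+\le1,\qquad
\langle\mu-\nu,g\rangle\le\TV(\mu,\nu)\,(\max g-\min g).
\]
The symbol $\Olog$ hides absolute constants and powers of $\ln(SAHIK/\delta)$.

\section{Upper Confidence Bounds for CMDPs}

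We recall \texttt{OptCMDP} with the constants of \cite[App.~A]{emp}. Let $n_k(x)$ be the number of visits to $x$ before episode $k$, and let $\bar\ell_k(x)$ and $\bar p_k(\cdot|x)$ be the empirical means over those visits. At an unvisited triple, set $n_k=1$, $\bar\ell_k=0$, and take $\bar p_k$ uniform. For $\delta\in(0,1)$ let
\[
L=2\ln\frac{6SAH(I+1)K}{\delta}>4,\qquad L_p=\ln\frac{6SAHK}{\delta}\le\frac L2 .
\]
The confidence width for the costs is $w_k(x)=\sqrt{L/n_k(x)}$. The width for the transitions is
\begin{equation}\label{eq:beta}
\beta_k(y|x):=2\sqrt{\frac{\bar p_k(y|x)(1-\bar p_k(y|x))L_p}{n_k(x)}}+\frac{14L_p}{3n_k(x)}
\ \le\ \sqrt{2\bar p_k(y|x)}\,w_k(x)+\tfrac73w_k(x)^2 .
\end{equation}
Let $B_k$ be the set of kernels $p'$ with $|p'-\bar p_k|\le\beta_k$ in every entry, and let $\tilde\ell_k=\bar\ell_k-w_k$. In episode $k$, the algorithm plays $\pi_k$, where $(\pi_k,\tilde p_k)$ solves
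\begin{equation}\label{eq:plan}
\min_{\pi,\ p'\in B_k}V^\pi(\tilde c_k,p')\qquad\text{subject to}\qquad V^\pi(\tilde d_{i,k},p')\le\alpha_i\quad(i\in[I]).
\end{equation}
This problem can be solved as a linear program~\cite{emp}. Here and in the next section, any policy may be played if the planning problem is infeasible.

\begin{theorem}[Regret of \texttt{OptCMDP}]\label{thm:main}
With probability at least $1-\delta$, for all $K'\in[K]$,
\[
\max\{\Reg_+(K';c),\ \Reg_+(K';d)\}\ \le\ 17L^{3/2}\sqrt{SA\N H^4K}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The obstacle in earlier proofs is that~\eqref{eq:beta} allows $p'$ to put mass of order $w_k^2$ on each of the $S$ states. However, $p'$ must take that mass from the observed next states. There are at most $\N$ of them, and the same widths limit how much each can lose.

\section{Exploration Bonus for CMDPs}

\texttt{OptCMDP-bonus} plans with the empirical kernel and the bonus
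\[
b_k(x)=w_k(x)+H\sum_y\beta_k(y|x).
\]
Its policy $\pi_k$ minimizes $V^\pi(\bar c_k-b_k,\bar p_k)$ subject to $V^\pi(\bar d_{i,k}-b_k,\bar p_k)\le\alpha_i$ for all $i$. The next result corresponds to \cite[Thm.~4]{emp} and is proved in Appendix~\ref{app:bonus}.

\begin{theorem}[Regret of \texttt{OptCMDP-bonus}]\label{thm:bonus}
With probability at least $1-\delta$, for all $K'\in[K]$,
\[
\max\{\Reg_+(K';c),\ \Reg_+(K';d)\}\ \le\ 30LR+600L^3\N S^2AH^4 .
\]
\end{theorem}

\section{Dual and Primal-Dual Approaches for CMDPs}

\begin{assumption}[Slater point]\label{ass:slater}
Some policy $\bar\pi$ has $\gamma:=\min_i(\alpha_i-V^{\bar\pi}(d_i))>0$. The agent is given $\rho=(V^{\bar\pi}(c)-V^\star)/\gamma$, which is taken to be positive so that the step size below is defined.
\end{assumption}

Both Lagrangian algorithms form an estimate $\hat v_k(\ell)$ of $V^{\pi_k}(\ell)$. Starting from $\lambda_1=0$, they update
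\begin{equation}\label{eq:ogd}
\lambda_{k+1}=\mathrm{Proj}_\Lambda(\lambda_k+\hat g_k/t),\qquad
\hat g_k=(\hat v_k(d_i)-\alpha_i)_{i\in[I]},\qquad t=H\sqrt{IK}/\rho .
\end{equation}
The pseudocode and the proofs of~\cite{emp} differ slightly in the definition of $\hat g_k$, and we follow the proofs. Both theorems of this section are proved in Appendix~\ref{app:dual}.

\subsection{The Dual Algorithm}

\texttt{OptDual-CMDP} chooses $(\pi_k,\tilde p_k)$ to minimize $V^\pi(\tilde c_k+\sum_i\lambda_{k,i}\tilde d_{i,k},\,p')$ over all $\pi$ and $p'\in B_k$. It uses $\hat v_k(\ell)=V^{\pi_k}(\tilde\ell_k,\tilde p_k)$ and $\Lambda=\mathbb R_+^I$.

\begin{theorem}[Regret of \texttt{OptDual-CMDP}]\label{thm:dual}
Under Assumption~\ref{ass:slater}, with probability at least $1-\delta$, for all $K'\in[K]$,
\[
\Reg(K';c)\le\Olog\big(R+\rho H\sqrt{IK}\big),\qquad
\Reg(K';d)\le\Olog\big((1+\tfrac1\rho)R+H\sqrt{IK}\big).
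\]
\end{theorem}

Compared with \cite[Thm.~5]{emp}, the second bound also saves a factor $\sqrt I$ in front of $R$.

\subsection{The Primal-Dual Algorithm}

\texttt{OptPrimalDual-CMDP} starts from the uniform policy. It evaluates $\pi_k$ by the truncated recursion
\[
Q_k^\ell=\big[\bar\ell_k-b_k+\bar p_kU_k^\ell\big]_+,\qquad
U^\ell_{k,h}(s)=\sum_a\pi_{k,h}(a|s)Q^\ell_k(h,s,a),\qquad \hat v_k(\ell)=U^\ell_{k,1}(s_1).
\]
With $Q_k=Q_k^c+\sum_i\lambda_{k,i}Q_k^{d_i}$, the next policy is
\[
\pi_{k+1,h}(a|s)\propto\pi_{k,h}(a|s)\,e^{-\eta Q_k(h,s,a)},\qquad \eta=\frac{\sqrt{2\ln A}}{H(1+I\rho)\sqrt K}.
\]
We take $\Lambda=[0,2\rho]^I$. The pseudocode of~\cite{emp} has $[0,\rho]^I$, although the text there allows larger boxes. The following is the corrected form of \cite[Thm.~6]{emp}.

\begin{theorem}[Regret of \texttt{OptPrimalDual-CMDP}]\label{thm:pd}
Under Assumption~\ref{ass:slater}, with probability at least $1-\delta$, for all $K'\in[K]$,
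\begin{align*}
\Reg(K';c)&\le\Olog\big(R+S^2AH^2+(1+I\rho)H^2\sqrt K\big),\\
\Reg(K';d)&\le\Olog\big((1+\tfrac1\rho)(R+S^2AH^2)+IH^2\sqrt K\big).
\end{align*}
\end{theorem}

\section{Conclusions and Summary}

After $n$ visits, the entrywise confidence set of \texttt{OptCMDP} lies in a total-variation ball of radius $3\sqrt{\N L/n}$. This fact reduces the regret analysis to a telescoping sum and a harmonic sum, and leaves no lower-order term. The two bonus algorithms do not benefit in the same way, because their bonus charges every unobserved state separately. We have not tried to optimize the powers of $H$ or $L$.

\begin{thebibliography}{99}
\bibitem{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6), 1973.
\end{thebibliography}

\appendix

\section{Optimistic Algorithm based on Confidence Sets}\label{app:main}

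If $K<S$, every regret is at most $HK\le R$ and all four theorems hold. We therefore assume $K\ge S$.

\subsection{Failure Events}

Consider $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, empirical mean $\bar\mu$ and empirical variance $\bar\sigma^2$ (normalized by $n$). For $z>0$, Hoeffding's inequality and the empirical Bernstein inequality \cite[Thm.~1]{audibert} state that
\[
\Pr\Big\{|\bar\mu-\mu|>\sqrt{z/n}\Big\}\le2e^{-2z},\qquad
\Pr\Big\{|\bar\mu-\mu|>\sqrt{2\bar\sigma^2z/n}+3z/n\Big\}\le3e^{-z}.
\]

\begin{lemma}[Good event]\label{lem:good}
For any algorithm, with probability at least $1-\delta$,
\begin{gather}
|\bar\ell_k-\ell|\le w_k\quad\text{and}\quad p\in B_k\qquad\text{for all $k$ and $\ell$},\label{eq:conf}\\
\sum_{k\le K}V^{\pi_k}(w_k^2)\le2SAHL^2,\qquad\text{and hence}\qquad\sum_{k\le K}V^{\pi_k}(w_k)\le HL\sqrt{2SAK}.\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
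At unvisited triples the widths exceed $1$. For the others, regard the observations at each triple as an i.i.d.\ sequence drawn in advance, and take a union bound over triples and sample sizes $n\le K$. With $z=L$, the cost bounds fail with probability at most $2(I+1)SAHKe^{-2L}\le\delta/3$. With $z=\frac32L_p$, the Bernstein radius is at most $\beta_k$. Since $S^2AHK\le(SAHK)^{3/2}$, the transition bounds fail with probability at most $3(\delta/6)^{3/2}\le\delta/3$.

Next let $Z_k\in[0,1]$ be the average of $1/n_k$ over the $H$ triples visited in episode $k$. Its conditional mean given $\mathcal F_{k-1}$ is $m_k=V^{\pi_k}(w_k^2)/(HL)$. Successive visits to a triple see $n_k=1,1,2,3,\dots$, so $\sum_kZ_k\le SA(2+\ln K)$. As $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E[e^{-Z_k}\mid\mathcal F_{k-1}]\le e^{-m_k/2}$, and thus $\E\exp\sum_k(m_k/2-Z_k)\le1$. By Markov's inequality, with probability at least $1-\delta/3$,
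\[
\sum_km_k\le2SA(2+\ln K)+2\ln(3/\delta)\le2SAL .
\]
This is the first bound in~\eqref{eq:count}. The second follows by Cauchy--Schwarz, because the $K$ occupancy measures have total mass $HK$.
\end{proof}

\subsection{Size of the Confidence Set}

\begin{lemma}[Removed mass]\label{lem:mass}
Almost surely, $\TV\big(\bar p_k(\cdot|x),p'(\cdot|x)\big)\le3\sqrt{\N}\,w_k(x)$ for all $k$, $x$ and $p'\in B_k$.
\end{lemma}

\begin{proof}
Put $u=\sqrt{\N}\,w_k(x)$. Since $\TV\le1$, we may assume $u<1/3$. Then $x$ has been visited, so the support $Y$ of $\bar p_k(\cdot|x)$ has at most $\N$ elements. Only states in $Y$ can lose mass. By~\eqref{eq:beta} and Cauchy--Schwarz,
\[
\TV=\sum_{y\in Y}\big[\bar p_k(y|x)-p'(y|x)\big]_+\le\sum_{y\in Y}\beta_k(y|x)\le\sqrt2\,u+\tfrac73u^2\le3u.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the good event and fix $k$.

\paragraph{Optimism.}
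By~\eqref{eq:conf}, $\tilde\ell_k\le\ell$ and $p\in B_k$. The pair $(\pi^\star,p)$ is therefore feasible in~\eqref{eq:plan}, with objective at most $V^\star$. Hence
\begin{equation}\label{eq:optimism}
V^{\pi_k}(\tilde c_k,\tilde p_k)\le V^\star,\qquad V^{\pi_k}(\tilde d_{i,k},\tilde p_k)\le\alpha_i\quad(i\in[I]).
\end{equation}

\paragraph{On-policy error.}
Let $U_h=V_h^{\pi_k}(\cdot\,;\tilde\ell_k,\tilde p_k)$. As $\tilde\ell_k\in[-\sqrt L,1]$, each $U_{h+1}$ ranges over an interval of length at most $2(H-1)\sqrt L$. Both $p$ and $\tilde p_k$ lie in $B_k$, so by Lemma~\ref{lem:mass} they are within $6\sqrt{\N}w_k$ in total variation at every triple. Also $\ell-\tilde\ell_k\le2w_k$. Since $U_h(s)$ is the $\pi_k$-average of $\tilde\ell_k+\tilde p_kU$ over actions, identity~\eqref{eq:tel} gives
\begin{equation}\label{eq:error}
V^{\pi_k}(\ell)-V^{\pi_k}(\tilde\ell_k,\tilde p_k)
=V^{\pi_k}\big(\ell-\tilde\ell_k+(p-\tilde p_k)U\big)
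\le12H\sqrt{\N L}\;V^{\pi_k}(w_k).
\end{equation}
The right side is nonnegative. By~\eqref{eq:optimism}, it therefore bounds $[V^{\pi_k}(c)-V^\star]_+$ and every $[V^{\pi_k}(d_i)-\alpha_i]_+$. By~\eqref{eq:count}, its sum over $k\le K$ is at most $12\sqrt2\,L^{3/2}R\le17L^{3/2}R$. \qed

\section{Optimistic Algorithm based on a Bonus}\label{app:bonus}

We remain on the good event of Lemma~\ref{lem:good}.

\subsection{Properties of the Bonus}

By~\eqref{eq:conf}, every $U$ with values in $[0,H]$ satisfies
\begin{equation}\label{eq:valid}
0\le(\ell+pU)-(\bar\ell_k-b_k+\bar p_kU)\le2b_k .
\end{equation}
Summing~\eqref{eq:beta} over $y$ gives $b_k\le3H\sqrt{\N}w_k+4HSw_k^2\le7HSL$, where at unvisited triples we use $w_k\ge1$. So~\eqref{eq:count} yields
\begin{equation}\label{eq:sumb}
\sum_{k\le K}V^{\pi_k}(b_k)\le5LR+8L^2S^2AH^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bonus}}

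\paragraph{Optimism.}
Fix $k,\pi,\ell$ and let $\Delta_h(s)=V_h^\pi(s;\ell)-V_h^\pi(s;\bar\ell_k-b_k,\bar p_k)$. Subtract the two Bellman equations and apply~\eqref{eq:valid} to the true value function. This gives a function $r$ on triples with
\begin{equation}\label{eq:rec}
\Delta_h(s)=\sum_a\pi_h(a|s)\,(r+\bar p_k\Delta)(h,s,a),\qquad0\le r\le2b_k .
\end{equation}
Thus $0\le\Delta\le M:=14H^2SL$. The lower bound with $\pi=\pi^\star$ shows that the planning problem is feasible and has value at most $V^\star$. As before, the positive regret for $\ell$ in episode $k$ is then at most $\Delta_1(s_1)$, taken with $\pi=\pi_k$.

\paragraph{On-policy error.}
By \eqref{eq:beta}, \eqref{eq:conf} and the AM--GM inequality, entrywise,
\[
\bar p_k-p\le\frac{\bar p_k}{H+1}+\Big(\frac{H+1}2+\frac73\Big)w_k^2,
\qquad\text{so}\qquad \bar p_k\le\Big(1+\frac1H\Big)p+7Hw_k^2 .
\]
Multiply by $\Delta$ and sum over the support of $\bar p_k(\cdot|x)$ to get
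\[
\bar p_k\Delta\le(1+1/H)\,p\Delta+7H\N Mw_k^2 .
\]
This also holds at unvisited triples, where the last term exceeds $M$. Insert it into~\eqref{eq:rec} and unroll, using $(1+1/H)^H\le3$:
\[
\Delta_1(s_1)\le6V^\pi(b_k)+21H\N M\,V^\pi(w_k^2).
\]
Take $\pi=\pi_k$ and sum over $k$. By \eqref{eq:count} and~\eqref{eq:sumb}, the total is at most $30LR+48L^2S^2AH^2+588L^3\N S^2AH^4$. The theorem follows since $L>4$. \qed

\section{Dual and Primal-Dual Approaches}\label{app:dual}

Fix $K'\in[K]$. In this appendix, sums over $k$ run up to $K'$.

\subsection{From the Lagrangian to the Two Regrets}

\begin{lemma}\label{lem:dual}
Run~\eqref{eq:ogd} with $\Lambda=\mathbb R_+^I$ or $\Lambda=[0,2\rho]^I$, and with estimates $\hat v_k(\ell)\in[-H\sqrt L,H]$. Suppose $\varepsilon_1,\varepsilon_2\ge0$ satisfy
\[
\sum_k\big(V^{\pi_k}(\ell)-\hat v_k(\ell)\big)\le\varepsilon_1\ \text{ for all }\ell,\qquad
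\sum_k\big(\hat v_k(c)+\lambda_k^\top\hat g_k-V^\star\big)\le\varepsilon_2 .
\]
Let $\varepsilon=\varepsilon_1+\varepsilon_2+3L\rho H\sqrt{IK}$. Then $\Reg(K';c)\le\varepsilon$ and $\Reg(K';d)\le2\varepsilon_1+\varepsilon/\rho$.
\end{lemma}

\begin{proof}
Let $\lambda\in\Lambda$ with $\|\lambda\|_2\le2\rho$. Projection is nonexpansive, so $\|\lambda_{k+1}-\lambda\|_2^2\le\|\lambda_k-\lambda+\hat g_k/t\|_2^2$. Expand, sum over $k$, and use $\|\hat g_k\|_2^2\le4H^2LI$:
\[
\sum_k(\lambda-\lambda_k)^\top\hat g_k\le\frac t2\|\lambda\|_2^2+\frac1{2t}\sum_k\|\hat g_k\|_2^2\le3L\rho H\sqrt{IK}.
\]
With $\lambda=0$, the two hypotheses give $\Reg(K';c)\le\varepsilon$. Now let $v=\Reg(K';d)$, which we may assume positive, and let constraint $i$ attain it. With $\lambda=2\rho e_i$, the hypotheses give
\begin{equation}\label{eq:pen}
\Reg(K';c)+2\rho v\le\varepsilon+2\rho\varepsilon_1 .
\end{equation}
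Mix the occupancy measures of $\pi_1,\dots,\pi_{K'},\bar\pi$ in proportions $\gamma:\dots:\gamma:v$. Before normalization, the excess in each constraint is at most $\gamma v-v\gamma=0$. The mixture is thus feasible, and its cost is at least $V^\star$. This says $\gamma\,\Reg(K';c)+v\gamma\rho\ge0$. Substituting $\Reg(K';c)\ge-\rho v$ into~\eqref{eq:pen} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

On the good event, comparing $(\pi_k,\tilde p_k)$ with $(\pi^\star,p)$ gives $\hat v_k(c)+\lambda_k^\top\hat g_k\le V^\star$. Inequality~\eqref{eq:error} required only that $\tilde p_k\in B_k$, so it still holds. Apply Lemma~\ref{lem:dual} with $\varepsilon_1=17L^{3/2}R$ and $\varepsilon_2=0$. \qed

\subsection{Proof of Theorem~\ref{thm:pd}}

By backward induction, $Q_k^\ell$ and $U_k^\ell$ take values in $[0,H]$. Since $\ell+pU_k^\ell\ge0$, truncation preserves~\eqref{eq:valid}. On the good event, therefore,
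\[
0\le\ell+pU_k^\ell-Q_k^\ell\le2b_k .
\]
The upper bound and~\eqref{eq:tel} with $\pi=\pi_k$ give $V^{\pi_k}(\ell)-\hat v_k(\ell)\le2V^{\pi_k}(b_k)$. By~\eqref{eq:sumb} we may take $\varepsilon_1=10LR+16L^2S^2AH^2$.

Now use the lower bound in~\eqref{eq:tel} with $\pi=\pi^\star$. Combine the resulting inequalities for $c,d_1,\dots,d_I$ with weights $1,\lambda_{k,1},\dots,\lambda_{k,I}$. As $\pi^\star$ is feasible,
\[
\hat v_k(c)+\lambda_k^\top\hat g_k-V^\star\le
\E^{\pi^\star}\sum_{h=1}^H\big\langle Q_k(h,s_h,\cdot),\ \pi_{k,h}(\cdot|s_h)-\pi_h^\star(\cdot|s_h)\big\rangle .
\]
The law of $s_h$ here does not depend on $k$, so we may sum over $k$ separately at each $(h,s)$. For any sequence of at most $K$ loss vectors in $[0,G]^A$, exponential weights with uniform start and step $\eta$ has regret at most $(\ln A)/\eta+\eta G^2K/8$ against every fixed distribution \cite[Thm.~2.2]{cbl}. Taking $G=2H(1+I\rho)$ gives $\varepsilon_2=(1+I\rho)H^2\sqrt{2K\ln A}$. Apply Lemma~\ref{lem:dual}, and note that $H^2\sqrt K\le R$. \qed

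\section{Necessity of the Corrections}\label{app:counter}

The proofs above do not depend on this appendix. All three examples have $I=1$.

\paragraph{The factor $\sqrt A$.}
Take $S=H=\N=1$, $d_1=0$ and $\alpha_1=1$, so that the CMDP is a bandit. For $K\ge A\ge2$, every algorithm has expected regret $\Omega(\sqrt{AK})$ on some Bernoulli bandit \cite[proof of Thm.~5.1]{auer}. With $K=A^2$ this is $\Omega(A^{3/2})$. The printed bound with $\delta=1/K$ would give $\Olog(A)$.

\paragraph{The factor $S^2$ in Theorem~\ref{thm:pd}.}
Take $H=2$, $A=S$ even, $d_1=0$, $\alpha_1=1$ and $\delta=1/4$, with deterministic costs and transitions. At step~1, action $a$ costs nothing and leads to state $a$. At step~2, action $1$ costs $0$ and the others cost $1$. A Slater policy of cost $1$ gives $\rho=1$.

While all step-2 counts are at most $S$, the bonuses there are at least $1$. Then $Q_k=0$ and the policy stays uniform. Over $K=S^3/2$ uniform episodes, each such count is binomial with mean $S/2$. By Chernoff's bound, all of them stay at most $S$ with probability at least $1-S^2e^{-S/6}$. The regret is then $(1-1/S)K$, of order $S^3$. The bound of \cite[Thm.~6]{emp} is $\Olog(S^{5/2})$ even with $\sqrt A$ restored.

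\paragraph{The range of the multipliers in Theorem~\ref{thm:pd}.}
Take $S=H=1$, $\alpha_1=1/K$, $\delta=1/4$, and two actions with deterministic $(c,d_1)$ equal to $(0,1)$ and $(1,0)$. Always playing action~2 is a Slater policy with $\rho=1$.

Suppose $\Lambda=[0,\rho]$, and let $\theta_k=\ln(\pi_k(2)/\pi_k(1))$. Then $Q_k(1)\le1$ and $Q_k(2)=[1-b_k(2)]_+$, so $\theta_{k+1}-\theta_k\le\eta\min\{1,b_k(2)\}$. Since $\theta_1=0$, and $\pi_k(2)>1/2$ whenever $\theta_k>0$,
\[
\max_k\theta_k\le\eta+2\eta\sum_k\pi_k(2)b_k(2).
\]
The sum has the same expectation as the total bonus over the plays of action~2, which is $O(\sqrt{K\ln K})$. As $\eta=O(K^{-1/2})$, Markov's inequality gives $\max_k\theta_k=O(\sqrt{\ln K})$ with probability at least $1/2$. On that event, $\Reg(K;d)=\sum_k\pi_k(1)-1\ge K^{1-o(1)}$, which rules out a bound of $\Olog(\sqrt K)$.

\end{document}
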